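# Realizing Generic Rank-$k$ Operators as Graph Multipliers via Network Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph multiplier operator is a function $g(P)$ of a real symmetric matrix $P$ whose off-diagonal entries are supported on the links of a network. Such operators can be applied by local message passing. We ask which operators have this form when both $P$ and $g$ may be chosen, with entries of either sign allowed in $P$. For a network with $N$ nodes and any $2\le k\le N$, we prove that almost every symmetric operator of rank $k$ is a graph multiplier operator if and only if the network, viewed as a generic bar-and-joint framework in $\mathbb R^{k-1}$, has at most $k-2$ internal degrees of freedom. Otherwise, almost no such operator is even a limit of graph multiplier operators. The same condition decides whether the $k$ lowest eigenvectors of a typical positively weighted Laplacian with a node potential can be moved in every direction by small changes of the weights and the potential.

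## I. Introduction

A network whose nodes communicate only with their neighbors can multiply a signal by a sparse matrix in one round of messages. It can therefore apply any polynomial in that matrix. Shuman, Vandergheynst, Kressner, and Frossard [1] use this to distribute denoising, smoothing, inverse filtering, and classification. They express each task through *graph multiplier operators*, which they evaluate by a Chebyshev recurrence. In their examples the sparse matrix is a Laplacian or a close relative, but their definition leaves it free. We study how much this freedom allows a given network to compute.

### A. Networks and Graph Multiplier Operators

Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,N\}$. Let $\mathcal S$ be the space of real symmetric matrices $P$ with $P_{ij}=0$ whenever $i\ne j$ and $ij\notin E$. Its dimension is $n:=N+|E|$.

**Definition 1** ([1, Definition 1]). A matrix $\Psi$ is a *graph multiplier operator* on $G$ if $\Psi=g(P)$ for some $P\in\mathcal S$ and some real function $g$ on the spectrum of $P$.

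In [1], $P$ is also positive semi-definite. This defines the same class, since we may add a multiple of the identity to $P$ and translate $g$. A *union* of graph multiplier operators is a stack $[g_1(P);\dots;g_\eta(P)]$ with a common $P$.

### B. The Realization Problem

Suppose that a sensed field is modeled by $k$ orthonormal modes $U=[u_1,\dots,u_k]$, such as its leading principal components. Least-squares fitting, Wiener filtering, and extraction of a single mode all have the form

$$\Psi=\sum_{\ell=1}^k\gamma_\ell\,u_\ell u_\ell^{\mathsf T}. \tag{1}$$

The modes come from the field and need not be related to the links. Our question is: *on which networks is (1) a graph multiplier operator for almost every choice of modes $u_\ell$ and gains $\gamma_\ell$?*

The number of links does not decide this. We will see that a clique with one pendant node realizes almost every symmetric operator of every rank. A clique with two pendant nodes already fails at rank three.

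### C. Related Work

Segarra, Marques, and Ribeiro [2, Proposition 3] settle rank one: every connected graph realizes every rank-one operator without zero entries. They note that higher ranks are not always feasible. Romero et al. [3] treat orthogonal projections. They give algebraic conditions for a projection to be a polynomial in a given matrix, a necessary condition for feasibility that yields a guideline on the number of links, and convex design methods. To our knowledge, the networks that realize generic operators of rank $k$ have not been characterized for general $k$.

Several works start from a sparse matrix and study what its eigenvectors determine. These include reconstruction from all eigenspaces [4], and sparsification that preserves the first $k$ Laplacian eigenpairs [5]. Pavlov [6] studies the matrices $g(P)$ for the fixed function $g=\exp$. Recovering a chain of masses and springs from its modes is a classical problem [7].

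The correspondence between kernels of sparse symmetric matrices and equilibrium stresses, used in Lemma 1, is standard in rigidity theory. Connelly [8] and Gortler, Healy, and Thurston [9] show, in our language, that for $2\le k<N$ a generic $k$-dimensional subspace is a *single* eigenspace of some $P\in\mathcal S$ exactly when $G$ is generically globally rigid in $\mathbb R^{k-1}$. Iterations in which the powers of $P$ converge to a projection [10] need such an eigenspace. We need $k$ separate simple eigenvalues, and the answer is different: it admits flexible networks.

### D. Main Contributions

We i) prove a necessary and sufficient condition on $G$ for generic operators of rank $k$ to be graph multiplier operators, for every $2\le k\le N$; ii) show that when it holds, $P$ can be found from a linear system, and that when it fails, generic operators cannot even be approximated arbitrarily well; iii) evaluate the condition on standard networks; and iv) derive a local version with positive edge weights. For orthogonal projections we obtain a sufficient condition and a necessary condition, which do not coincide.

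Section II reduces the problem to one about eigenvectors and introduces rigidity. Section III states the criterion, Section IV gives examples, and Section V treats positive weights and projections. Section VI concludes, and the longer proofs are in the Appendix.

## II. Realizable Systems and Rigidity

Let $\mathbb V_k$ be the set of real $N\times k$ matrices with orthonormal columns, each column taken up to sign. It is an irreducible real algebraic manifold of dimension $Nk-\binom{k+1}2$. A property holds *generically* if it holds outside the zero set of a polynomial that is not identically zero. It then holds on an open dense set of full measure.

### A. Reduction to Eigenvectors

**Definition 2.** A matrix $P\in\mathcal S$ *realizes* $U\in\mathbb V_k$ if the columns of $U$ are eigenvectors of $P$ belonging to simple eigenvalues. If such a $P$ exists, $U$ is *realizable*.

**Proposition 1.** Let $\Psi$ be as in (1).

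(a) If $P$ realizes $U$, then $\Psi=g(P)$ for a polynomial $g$ of degree at most $N-1$, whatever the gains.

(b) Let the gains be distinct and nonzero. If $\Psi$ is a graph multiplier operator, then $U$ is realizable. If $\Psi$ is a limit of graph multiplier operators of any ranks, then $U$ is a limit of realizable systems.

*Proof.* For (a), interpolate the value $\gamma_\ell$ at the eigenvalue of $u_\ell$, and zero at the other eigenvalues. For (b), every eigenspace of $g(P)$ is a sum of eigenspaces of $P$. A one-dimensional eigenspace of $g(P)$ is therefore an eigenspace of $P$. The last claim follows because simple eigenvalues and their eigenvectors vary continuously. ∎

Define the linear space

$$\mathcal F(U):=\{P\in\mathcal S:\ (I-u_\ell u_\ell^{\mathsf T})Pu_\ell=0,\ \ell=1,\dots,k\}. \tag{2}$$

All its elements commute with $\Psi$, but this does not suffice. The equivalence in [1, Proposition 1] between commuting with $P$ and being a function of $P$ requires $P$ to have distinct eigenvalues (see [11]). The main difficulty below is to show that the equations in (2) do not force the eigenvalues of the $u_\ell$ to be repeated.

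### B. Degrees of Freedom of a Network

Place node $i$ at $p_i\in\mathbb R^d$, where $1\le d\le N-1$, and regard each link as a bar of fixed length. The *rigidity matrix* $R(p)$ has one row for each edge and $d$ columns for each node. Row $ij$ contains $p_i-p_j$ in the columns of $i$, $p_j-p_i$ in the columns of $j$, and zeros elsewhere. Let $r_d(G)$ be its largest rank, which is attained for generic $p$. The number of *degrees of freedom* is

$$\delta_d(G):=dN-\binom{d+1}2-r_d(G).$$

It counts the independent motions of a generic framework modulo rigid motions, and it vanishes exactly when $G$ is generically rigid [12]. It can be computed by evaluating $R(p)$ at a random $p$.

**Lemma 1.** Let $2\le k\le N$ and $\delta=\delta_{k-1}(G)$. For every $U\in\mathbb V_k$, the space $\mathcal SU=\{PU:P\in\mathcal S\}$ satisfies

$$\dim\mathcal SU\le Nk-\binom k2-\delta. \tag{3}$$

For generic $U$, equality holds, and

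$$\mathcal A(U):=\{\Lambda=\Lambda^{\mathsf T}\in\mathbb R^{k\times k}:\ U\Lambda\in\mathcal SU\}$$

has codimension at most $\delta$ in the symmetric $k\times k$ matrices.

*Proof.* Let $W\in\mathbb R^{N\times k}$ have no zero in its first column. Write $W=T[\mathbf 1,p]$, where $T$ is diagonal and $p$ has rows $p_i\in\mathbb R^{k-1}$. The map $P\mapsto TPT$ is a bijection of $\mathcal S$, and $PW=0$ if and only if $TPT[\mathbf 1,p]=0$.

The elements of $\mathcal S$ that annihilate $\mathbf 1$ are the Laplacians with arbitrary real edge weights $\omega$. Such a Laplacian annihilates $p$ exactly when $\sum_j\omega_{ij}(p_i-p_j)=0$ for all $i$, that is, when $R(p)^{\mathsf T}\omega=0$. Hence $\dim\mathcal SW=N+\operatorname{rank}R(p)$.

These $W$ are dense, so the largest value of $\dim\mathcal SW$ is $N+r_{k-1}(G)$, which is the right side of (3). Orthonormalizing the columns does not change this dimension. The largest value is therefore attained generically on $\mathbb V_k$.

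Finally, the space $\{F\in\mathbb R^{N\times k}:U^{\mathsf T}F\text{ is symmetric}\}$ has dimension $Nk-\binom k2$. It contains $U\Lambda$ for every symmetric $\Lambda$. When equality holds in (3), it contains $\mathcal SU$ with codimension $\delta$. ∎

## III. The Rigidity Criterion

### A. Main Result

**Theorem 1.** Let $G$ be a graph on $N$ nodes, let $2\le k\le N$, and put $\delta=\delta_{k-1}(G)$.

(a) If $\delta\le k-2$, then a generic $U\in\mathbb V_k$ is realizable. Moreover, for generic $U$, a generic element of $\mathcal F(U)$ realizes $U$, and

$$\dim\mathcal F(U)=N+|E|-Nk+\binom{k+1}2. \tag{4}$$

(b) If $\delta\ge k-1$, then the closure of the set of realizable systems has codimension at least $\delta-k+2\geq 1$ in $\mathbb V_k$.

By Proposition 1, in case (a) almost every symmetric operator of rank $k$ is a graph multiplier operator. In case (b), almost every one lies at positive distance from all graph multiplier operators.

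The threshold has a mechanical reading. The equation $PU=U\Lambda$ asks the bars to balance a load that depends linearly on the $k$ eigenvalues. Each degree of freedom imposes one linear condition on them, and equal eigenvalues always satisfy these conditions. If $\delta\le k-2$, a nonconstant solution remains.

This count says nothing about the other $N-k$ eigenvalues, which might coincide with the chosen ones. The proof in the Appendix excludes this by deforming to a complex problem in which $\Lambda$ has rank one. There the same inequality is used again, because $k-2$ quadrics in projective $(k-1)$-space have infinitely many common zeros.

The word "generic" cannot be dropped unless $G$ is complete. If $u_1=(e_i+e_j)/\sqrt2$ and $u_2=(e_i-e_j)/\sqrt2$ have eigenvalues $\lambda_1\ne\lambda_2$, then $P_{ij}=(\lambda_1-\lambda_2)/2\ne0$. Note also that $\delta\le k-2$ forces $G$ to be connected, since on a disconnected graph an eigenvector for a simple eigenvalue has zero entries.

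### B. Design and Distributed Computation

Assume that $\delta_{k-1}(G)\le k-2$ and that $U$ is generic. With probability one, the following procedure applies any union of operators (1) with modes $U$.

1. Solve the linear equations (2), and draw $P$ from a nondegenerate Gaussian distribution on $\mathcal F(U)$.
2. Add a multiple of $I$ to make $P$ positive semi-definite.
3. Interpolate each multiplier as in Proposition 1(a), and expand it in shifted Chebyshev polynomials.
4. Run [1, Algorithm 1] with order $K=N-1$.

Steps 1–3 are performed centrally in advance. Step 4 uses $2(N-1)|E|$ scalar messages and has no approximation error.

Since $r_{k-1}(G)\le|E|$, the criterion requires

$$|E|\ge(k-1)N-\binom k2-(k-2). \tag{5}$$

Every graph that meets the criterion has a spanning subgraph that meets it with equality in (5). To obtain one, keep that many independent rows of a generic rigidity matrix. On such a subgraph, (4) equals $2$, so $P$ is unique up to $P\mapsto aP+bI$.

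## IV. Illustrative Networks

For a connected graph with $N\ge2$, let $\rho(G)$ be the largest $k$ for which a generic $U\in\mathbb V_k$ is realizable. Deleting columns shows that all smaller $k$ then have this property too.

**Proposition 2.** Let $G$ be connected, with $N\ge3$.

(a) Always $\rho(G)\ge2$. Equality holds for trees with $N\ge4$ and for $m\times m$ square grids with $m\ge3$.

(b) $\rho(G)\ge3$ if and only if $G$ has a set of $2N-4$ edges of which any $m\ge2$ nodes span at most $2m-3$.

(c) If $G$ is a maximal planar graph with $N\ge8$, then $\rho(G)=4$.

(d) If $G$ is $k(k-1)$-vertex-connected, then $\rho(G)\ge k$.

(e) $\rho(G)=N$ if and only if at most $N-2$ pairs of nodes are not linked.

*Proof.* Apply Theorem 1 with the following facts.

(a) Connected graphs have $\delta_1=0$, and the listed graphs violate (5) for $k=3$.

(b) An edge set has independent rows in the generic planar rigidity matrix exactly when any $m\ge2$ nodes span at most $2m-3$ of its edges [13].

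(c) Maximal planar graphs have $\delta_3=0$ [14]. For $N\ge8$, their $3N-6$ edges fall short of the $4N-13$ that (5) requires for $k=5$.

(d) Every $d(d+1)$-connected graph has $\delta_d=0$ [15].

(e) The edges of a simplex have independent rows, so $\delta_{N-1}(G)=\binom N2-|E|$. ∎

A clique with one pendant node lacks exactly $N-2$ links, so $\rho=N$. A clique on $N-2\ge2$ nodes with two pendant nodes has $r_2\le2N-5$, so $\rho=2$.

Random sensor networks like those in [1] are also covered. Place $N$ nodes independently and uniformly in the unit square, and link those within distance $r$, where $\pi Nr^2\ge(1+\varepsilon)\log N$ for a fixed $\varepsilon>0$. For each fixed $t$, the graph is $t$-connected with probability tending to one [16, Chapter 13]. By (d), for each fixed $k$ we have $\rho(G)\ge k$ with probability tending to one.

## V. Positive Weights and Subspace Projections

### A. Tuning the Lowest Eigenvectors

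The matrix in Theorem 1 may have entries of both signs, and the chosen eigenvalues may lie anywhere in its spectrum. For a local version of the problem, both features can be controlled.

**Proposition 3.** Let $2\le k\le N$ and $\delta_{k-1}(G)\le k-2$. Almost every $P\in\mathcal S$ has distinct eigenvalues and the following property. Choose any $k$ of its eigenvectors, forming $U$. Then every $U'\in\mathbb V_k$ sufficiently close to $U$ consists of the corresponding eigenvectors of some $P'\in\mathcal S$ with
$$\|P'-P\|\le C\,\|U'-U\|,$$
where $C$ depends on $P$.

The proof is in the Appendix. If $\delta_{k-1}(G)\ge k-1$, Theorem 1(b) shows that no $k$ simple eigenvalues of any $P\in\mathcal S$ have this property.

Let $\mathcal L_w$ be the Laplacian with edge weights $w$. The matrices $\mathcal L_w+\operatorname{diag}(q)$ with $w>0$ and $q>0$ form an open subset of $\mathcal S$. Thus, under the criterion and for almost all positive $w$ and $q$, the $k$ lowest eigenvectors can be moved to any nearby orthonormal system. The weights stay positive, and these eigenvectors remain the lowest ones.

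### B. Subspace Projections

When all gains equal one, only the span of $U$ matters, and Proposition 1(b) does not apply.

**Proposition 4.** Let $2\le k<N$. If $\delta_{k-1}(G)\le k-2$, then almost every orthogonal projection of rank $k$ is a graph multiplier operator. Conversely, if the rank-$k$ projections that are graph multiplier operators have positive measure, then $\delta_{k-1}(G)\le k-2+\binom k2$.

The proof is in the Appendix. Whenever $\delta_{k-1}>0$, some additional link lowers it by one. The two conditions therefore differ by at most $\binom k2$ added links, whatever the size of the network.

## VI. Concluding Remarks

We have determined which networks realize a generic symmetric operator of a given rank as a graph multiplier operator. The main points are:

- For $k\ge2$, the condition is $\delta_{k-1}(G)\le k-2$, and one random rank computation tests it.
- When it holds, a random solution of a linear system serves all operators with the same generic modes.
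- When it fails, raising the Chebyshev order cannot drive the error for a generic operator to zero, whichever $P$ is used.

We have not bounded the conditioning of the design, which matters in finite precision and for orders $K\ll N$. We also leave open the exact criterion for projections, and the case in which $P$ must be a Laplacian without a node potential.

## VII. Appendix

We use the following standard facts [17], [18].

- **(F1)** Consider a homogeneous linear system whose coefficients are real polynomials on an irreducible algebraic manifold. Its solution space has least dimension on a nonempty Zariski-open set. Over that set, the solutions form an irreducible vector bundle. A polynomial that vanishes on a nonempty Euclidean-open set of real points of the bundle vanishes at all its points, including the complex ones.
- **(F2)** Every irreducible component of the common zero set of $m$ polynomials on $\mathbb C^M$ has dimension at least $M-m$. A nonempty Zariski-open subset of an irreducible complex variety is dense in the Euclidean topology.
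- **(F3)** If every nonempty fiber of a semialgebraic map on $X$ has dimension at least $m$, then the image and its closure have dimension at most $\dim X-m$.

Let
$$X:=\{(U,P)\in\mathbb V_k\times\mathcal S:\ P\text{ realizes }U\}.$$
Eigenvectors of simple eigenvalues depend smoothly on the matrix. Hence $X\to\mathcal S$ is a local diffeomorphism, and $\dim X=n$.

### Proof of Theorem 1(b)

Suppose that $P$ realizes $U$. The matrices that realize $U$ form a nonempty open subset of $\mathcal F(U)$. Since $k\ge2$ and the chosen eigenvalues are distinct, $U$ and $PU$ are linearly independent. So $\mathcal F(U)$ contains the direct sum
$$\{Q\in\mathcal S:QU=0\}\oplus\operatorname{span}\{I,P\},$$
and (3) gives

$$\dim\mathcal F(U)\ge n-Nk+\binom k2+\delta+2. \tag{6}$$

Apply (F3) to $X\to\mathbb V_k$. The closure of its image has dimension at most
$$Nk-\binom k2-\delta-2=\dim\mathbb V_k-(\delta-k+2).\qquad∎$$

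### Proof of Theorem 1(a)

We need two lemmas. The *graph of* a complex symmetric matrix $P$ joins $i\ne j$ when $P_{ij}\ne0$.

**Lemma 2.** Let $P$ be complex symmetric, let $\Delta_0$ be complex diagonal, and let $x_0\ne0$ satisfy $(P-\Delta_0)x_0=0$. Suppose that $x_0$ is supported in one connected component of the graph of $P$. Then there are pairs $(x,\Delta)$ arbitrarily close to $(x_0,\Delta_0)$, with $\Delta$ diagonal, such that $\ker(P-\Delta)=\mathbb Cx$.

*Proof.* On the other components, keep $x=0$ and add a small constant to $\Delta_0$ so that those blocks become invertible. We may thus assume that the graph of $P$ is connected, with node set $V$ of size $N$. Consider
$$\Gamma:=\{(x,\Delta)\in\mathbb C^{2N}:\ x\ne0,\ (P-\Delta)x=0\}.$$
By (F2), every component of $\Gamma$ has dimension at least $N$. Split $\Gamma$ according to the support $S$ of $x$.

If $S=V$, then $\Delta_{ii}=(Px)_i/x_i$ for all $i$. This part is irreducible of dimension $N$.

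If $S\ne V$, then $P_{S^c,S}\,x_S=0$, and $P_{S^c,S}\ne0$ by connectivity. So $x$ ranges over a set of dimension at most $|S|-1$. It determines $\Delta$ on $S$, and the other $N-|S|$ entries of $\Delta$ are free. This part has dimension at most $N-1$.

It follows that $\Gamma$ is irreducible. The condition $\operatorname{rank}(P-\Delta)=N-1$ is Zariski open on $\Gamma$. To see that it holds somewhere, choose $\Delta_{22},\dots,\Delta_{NN}$ so that the trailing principal minor of order $N-1$ is nonzero, and then choose $\Delta_{11}$ so that the determinant vanishes. By (F2), the condition holds on a dense subset of $\Gamma$. ∎

For $A\subseteq V$, let $I_A$ be the coordinate projection onto $A$, and put $C_A:=U^{\mathsf T}I_AU$.

**Lemma 3.** For generic $U\in\mathbb V_k$ and every $A\subseteq V$, the eigenvalues of $C_A$ in $(0,1)$ are simple.

*Proof.* Put $a=\max(0,k-|A|)$, $b=\max(0,k-N+|A|)$, and $t=k-a-b$. We have $\operatorname{rank}C_A\le|A|$ and $\operatorname{rank}(I-C_A)\le N-|A|$. The characteristic polynomial of $C_A$ is therefore $z^a(z-1)^bq(z)$ with $\deg q=t$. The discriminant of $q$ is a polynomial in $U$, so it suffices to find one $U$ for which $q$ has distinct roots.

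Take $a$ coordinate vectors outside $A$, $b$ coordinate vectors inside $A$, and $t$ vectors $\cos\phi_\ell\,e_{i_\ell}+\sin\phi_\ell\,e_{j_\ell}$ with $i_\ell\in A$, $j_\ell\notin A$, and distinct $\phi_\ell\in(0,\pi/2)$. The supports can be chosen disjoint, because $b+t\le|A|$ and $a+t\le N-|A|$. The roots of $q$ are then the distinct numbers $\cos^2\phi_\ell$. ∎

From now on, assume $\delta\le k-2$.

**Step 1: An enlarged problem.** Consider the equation

$$PW=DW\Lambda, \tag{7}$$

where $W\in\mathbb C^{N\times k}$, $D$ is complex diagonal, $P\in\mathcal S_{\mathbb C}:=\mathcal S+\mathrm i\mathcal S$, and $\Lambda\in\mathbb C^{k\times k}$. For fixed $(W,D)$, this is a linear system in $(P,\Lambda)$.

Call $(W,D)$ *regular* if $W$ has rank $k$, $D$ is invertible, and the solution space has the least possible dimension. Regular pairs form a nonempty Zariski-open set. Let $Z$ be the bundle of all solutions $(W,D,P,\Lambda)$ of (7) over regular pairs.

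Call a point of $Z$ *degenerate* if $\dim\ker(P-\lambda D)\ge2$ for every eigenvalue $\lambda$ of $\Lambda$. This is a polynomial condition. Indeed, it says that each minor $\mu(z)$ of order $N-1$ of $P-zD$ vanishes on the spectrum of $\Lambda$, or equivalently that $\mu(\Lambda)^k=0$.

For invertible diagonal $T$ and invertible $B$, the substitution

$$(W,D,P,\Lambda)\mapsto(TWB,\ T^{-1}DT^{-1},\ T^{-1}PT^{-1},\ B^{-1}\Lambda B) \tag{8}$$

preserves (7), regularity, and degeneracy. For real $W$ of rank $k$ and positive $D$, the choice

$$T=D^{1/2},\qquad B=(W^{\mathsf T}DW)^{-1/2} \tag{9}$$

turns $(W,D)$ into a pair $(U,I)$ with $U$ orthonormal. Real pairs with positive $D$ are Zariski dense, so one of them is regular. Hence $(U,I)$ is regular for some, and thus for generic, $U\in\mathbb V_k$.

**Step 2: $Z$ has a point that is not degenerate.** Fix a real $U\in\mathbb V_k$ such that $(U,I)$ is regular and the generic conclusions of Lemmas 1 and 3 hold.

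The space $\mathcal A(U)$ is defined by at most $k-2$ real linear equations. Substituting $\Lambda=ss^{\mathsf T}$ gives at most $k-2$ homogeneous quadratic equations in $s\in\mathbb C^k$. By (F2), their solutions form a cone of dimension at least two, which contains infinitely many lines through the origin. By Lemma 3, only finitely many lines consist of eigenvectors of some $C_A$ with eigenvalue in $(0,1)$. Choose a solution $s\ne0$ on none of those lines, and put $u=Us$. The real and imaginary parts of $ss^{\mathsf T}$ lie in $\mathcal A(U)$, so there is a $P\in\mathcal S_{\mathbb C}$ with

$$PU=us^{\mathsf T}. \tag{10}$$

We claim that $u$ is supported in one component of the graph of $P$. Let $A$ be the node set of any component. Then $I_AP$ is symmetric, and hence so is
$$U^{\mathsf T}I_APU=(C_As)s^{\mathsf T}.$$
This forces $C_As=cs$ for a scalar $c$. Because $U$ is real and orthonormal,
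$$c=\frac{\bar s^{\mathsf T}C_As}{\bar s^{\mathsf T}s}=\frac{\|I_Au\|^2}{\|u\|^2}\in[0,1].$$
By the choice of $s$, we have $c\in\{0,1\}$. So $u$ vanishes either on $A$ or off $A$, which proves the claim.

The matrix $ss^{\mathsf T}$ may be nilpotent, so we adjust it. For $0<\varepsilon<1$, put
$$s'=s+\varepsilon\bar s,\qquad x_0=Us'=u+\varepsilon\bar u,\qquad\theta=s^{\mathsf T}s'=s^{\mathsf T}s+\varepsilon\|s\|^2.$$
The vectors $x_0$ and $u$ have the same support. Let $D_0$ be diagonal, with entries $u(i)/x_0(i)$ on this support and $1$ elsewhere. Then $D_0x_0=u$, and $D_0\to I$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $(U,D_0)$ is regular and $\theta\ne0$.

Let the columns of $B'$ be a basis of $\{v\in\mathbb C^k:s^{\mathsf T}v=0\}$, and put $W'=UB'$. By (10),
$$PW'=0,\qquad Px_0=\theta D_0x_0.$$
Since $\theta\ne0$, the matrix $[B',s']$ is invertible. By (8), the pair $([W',x_0],D_0)$ is regular.

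Apply Lemma 2 with $\Delta_0=\theta D_0$. It gives $x$ and $D=\Delta/\theta$ with $\ker(P-\theta D)=\mathbb Cx$, so close to $x_0$ and $D_0$ that $([W',x],D)$ is still regular. The point
$$\big([W',x],\ D,\ P,\ \operatorname{diag}(0,\dots,0,\theta)\big)$$
lies in $Z$ and is not degenerate.

**Step 3: The chosen eigenvalues are generically distinct.** Let $\mathbb V^\circ\subseteq\mathbb V_k$ be the Zariski-open set on which $\dim\mathcal F(U)$ is least. By (F1),
$$Y:=\{(U,P):\ U\in\mathbb V^\circ,\ P\in\mathcal F(U)\}$$
is an irreducible real vector bundle. It is preserved by permutations of the columns of $U$. On $Y$, write $\lambda_\ell=u_\ell^{\mathsf T}Pu_\ell$.

By Lemma 1, for generic $U$ the diagonal matrices in $\mathcal A(U)$ form a space of dimension at least $k-\delta\ge2$. So some difference $\lambda_a-\lambda_b$ is not identically zero on $Y$. Permuting columns shows that no difference with $a\ne b$ is identically zero. Thus $\lambda_1,\dots,\lambda_k$ are distinct at a generic point of $Y$.

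**Step 4: They are generically simple.** Let $\chi_P$ be the characteristic polynomial of $P$, and put $h_\ell=\chi_P'(\lambda_\ell)$. Suppose that some $h_\ell$ vanishes identically on $Y$. By permuting columns, all of them do.

Using Steps 1 and 3, choose $(U_0,P_0)\in Y$ such that $(U_0,I)$ is regular and the diagonal matrix $\Lambda_0=U_0^{\mathsf T}P_0U_0$ has distinct diagonal entries. Then $z_0=(U_0,I,P_0,\Lambda_0)$ is a real point of $Z$.

Let $z$ be any real point of $Z$ sufficiently close to $z_0$. The substitution (8)–(9) turns it into a point $(U_1,I,P_1,\Lambda_1)$ close to $z_0$, with $U_1$ orthonormal. The matrix $\Lambda_1=U_1^{\mathsf T}P_1U_1$ is symmetric and close to $\Lambda_0$. It is therefore diagonalized by an orthogonal matrix $O$ close to $I$. Since $\mathbb V^\circ$ is open, $(U_1O,P_1)$ lies in $Y$.

By our supposition, every eigenvalue of $\Lambda_1$ is a multiple root of $\chi_{P_1}$. As $P_1$ is real symmetric, the corresponding eigenspaces have dimension at least two. So $z$ is degenerate.

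Thus all real points of $Z$ near $z_0$ are degenerate. By (F1), every point of $Z$ is degenerate, contradicting Step 2.

Consequently $h=h_1\cdots h_k$ is not identically zero on $Y$. For generic $U$, it restricts to a nonzero polynomial on $\mathcal F(U)$, and every $P\in\mathcal F(U)$ with $h\ne0$ realizes $U$.

Finally, $Y^*:=\{h\ne0\}\subseteq Y$ equals $\{(U,P)\in X:U\in\mathbb V^\circ\}$. It is nonempty and open in both $Y$ and $X$. Hence $\dim Y=n$, which gives (4). ∎

### Proof of Proposition 3

Let $\Omega\subset\mathcal S_{\mathbb C}$ consist of the matrices with $N$ distinct eigenvalues. It is the complement of a complex hypersurface, so it is connected. Let $\widetilde\Omega\to\Omega$ be the $N!$-sheeted covering whose points are matrices together with an ordering of their eigenvalues.

We first show that $\widetilde\Omega$ is connected. For an edge $ij$ and $t\in\mathbb C$, the matrix $\operatorname{diag}(1,\dots,N)+t(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$ has the eigenvalues $m\in V\setminus\{i,j\}$ and
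$$\frac{i+j}2\pm\sqrt{\frac{(i-j)^2}4+t^2}.$$
These are distinct for all but finitely many $t$. Take a loop based at $t=0$ that avoids those values and winds once around exactly one zero of the radicand. It exchanges the eigenvalues $i$ and $j$ and fixes the others. Since $G$ is connected, these transpositions generate all permutations, so $\widetilde\Omega$ is connected.

On $\widetilde\Omega$, the spectral projections
$$\Pi_\ell=\prod_{j\ne\ell}\frac{P-\lambda_jI}{\lambda_\ell-\lambda_j}$$
are holomorphic. At real points, $\pi=(\Pi_1,\dots,\Pi_k)$ is the eigenvector map into $\mathbb V_k$.

The bundle projection $Y^*\to\mathbb V^\circ$ is a submersion. Since $Y^*$ is open in $X$, it contains a point at which $P$ has distinct eigenvalues. So some minor $J$ of order $\dim\mathbb V_k$ of the Jacobian of $\pi$ with respect to $P$ is not identically zero on $\widetilde\Omega$. By connectedness, $J$ vanishes on no nonempty open set.

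The product of $J$ over the $N!$ sheets is therefore a nonzero holomorphic function on $\Omega$, and it is nonzero at almost every real $P$. At such a $P$, the eigenvector map is a submersion for every choice of $k$ eigenvalues. It then has a smooth local right inverse, which gives the claim. ∎

### Proof of Proposition 4

The first statement follows from Theorem 1(a) and Proposition 1(a).

For the second, let $X'$ be the set of pairs $(P,\Pi)$ in which $P\in\mathcal S$ and $\Pi$ is a rank-$k$ projection that is a function of $P$. Equivalently, $\Pi$ is a rank-$k$ orthogonal projection that commutes with $P$, and the spectra of $P$ on the range and kernel of $\Pi$ are disjoint. Hence $X'\to\mathcal S$ is a local diffeomorphism.

If $(P,\Pi)\mapsto\Pi$ has an image of positive measure, then by Sard's theorem it is a submersion on a nonempty open set. Choose a point of this set at which $P$ has distinct eigenvalues, and let $U$ be an eigenbasis of the range of $\Pi$. Near this point, the fiber has dimension $n-k(N-k)$ and contains a neighborhood of $P$ in $\mathcal F(U)$. Inequality (6) holds for every realizable $U$, so
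$$n-k(N-k)\ge n-Nk+\binom k2+\delta_{k-1}(G)+2.$$
This rearranges to $\delta_{k-1}(G)\le k-2+\binom k2$. ∎

## References

[1] D. I Shuman, P. Vandergheynst, D. Kressner, and P. Frossard, "Distributed signal processing via Chebyshev polynomial approximation," arXiv:1111.5239.

[2] S. Segarra, A. G. Marques, and A. Ribeiro, "Optimal graph-filter design and applications to distributed linear network operators," *IEEE Trans. Signal Process.*, 2017; arXiv:1510.03947.

[3] D. Romero, S. Mollaebrahim, B. Beferull-Lozano, and C. Asensio-Marco, "Fast graph filters for decentralized subspace projection," arXiv:2011.07579.

[4] Y. De Castro, T. Espinasse, and P. Rochet, "Reconstructing undirected graphs from eigenspaces," arXiv:1603.08113.

[5] C. Babecki, S. Steinerberger, and R. R. Thomas, "Spectrahedral geometry of graph sparsifiers," arXiv:2306.06204.

[6] D. Pavlov, "Logarithmically sparse symmetric matrices," arXiv:2301.10042.

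[7] G. M. L. Gladwell, "The inverse mode problem for lumped-mass systems," *Quart. J. Mech. Appl. Math.*, vol. 39, 1986.

[8] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[9] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[10] S. Barbarossa, G. Scutari, and T. Battisti, "Distributed signal subspace projection algorithms with maximum convergence rate for sensor networks with topological constraints," in *Proc. IEEE ICASSP*, 2009.

[11] L. Chen, S. Cheng, V. Stankovic, and L. Stankovic, "Shift-enabled graphs: Graphs where shift-invariant filters are representable as polynomials of shift operations," arXiv:1710.10450.

[12] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[13] H. Pollaczek-Geiringer, "Über die Gliederung ebener Fachwerke," *Z. Angew. Math. Mech.*, vol. 7, 1927; G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engrg. Math.*, vol. 4, 1970.

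[14] H. Gluck, "Almost all simply connected closed surfaces are rigid," in *Geometric Topology*, Lecture Notes in Math., vol. 438, Springer, 1975.

[15] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[16] M. Penrose, *Random Geometric Graphs*. Oxford University Press, 2003.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[18] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.
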